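\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\ba}{\bar\alpha}
\DeclareMathOperator{\sure}{SURE}
\DeclareMathOperator{\msee}{MSEE}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}
\title{Choosing the Tikhonov Parameter by SURE in Ill-Posed Problems --
Oracle Risk Plus Pure-Noise Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the risk of Tikhonov regularization when its parameter minimizes
Stein's unbiased risk estimator (SURE) in the space of the unknown. Lucka et al.\
bounded the error of SURE by $\sqrt m\cond(A)^2$ for an $m\times m$ matrix $A$ and
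observed numerically that the selected parameter is often far too small. We
replace their bound by a two-sided one and then analyse the selected
reconstruction itself. For every matrix, solution and noise level, its risk is
within absolute constant factors of $R+\rho$, where $R$ is the oracle risk and
$\rho$ is the risk of the same procedure on pure noise. If either term dominates,
the constant in front of it tends to one. If $\rho$ dominates, the distribution
of the error is asymptotically that under pure noise. For singular values
$i^{-\beta}$ with $\beta>1/2$ and noise level $\sigma$, we show that $\rho$ has
order $\sigma^2\sqrt m\cond(A)$ and that, for solutions of moderate size, SURE
undersmooths on this scale with probability tending to $1/2$. For exponential
decay the order is $\sigma^2\cond(A)^2$ and the probability tends to one.
\end{abstract}

\section{Introduction}

Minimizing an unbiased estimate of the risk \cite{Stein} is a standard way to
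select a regularization parameter. When the risk is measured in the data space,
the resulting rule is well understood, both for prediction \cite{Kneip} and,
under source conditions, for reconstruction \cite{LW}. Less is known when the risk
is measured in the space of the unknown. There are oracle inequalities for suitable
filters under polynomial decay of the singular values \cite{CGPT,CG}, and the rule
is asymptotically optimal in fixed dimension \cite{MCL}. For Tikhonov
regularization in high dimension the evidence points the other way. Lukas
\cite{Lukas} ranked the rule among the least stable ones by an asymptotic measure
of variability. Golubev \cite{Golubev} proved an oracle inequality for a rule with
an additional penalty, valid for all spectra, and remarked that the size of this
penalty suggests that data-driven Tikhonov regularization may fail.

Lucka et al.\ \cite{Lucka} documented such failures in extensive simulations. They
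explain them by their Theorem~6, which bounds the uniform distance between SURE and
the risk by $O_{\PP}(\sqrt m\cond(A)^2)$. As an upper bound, this cannot show that
a failure occurs. Our first aim is to find the exact order of that distance. Our
second and main aim is to find the error of the selected reconstruction, which can
be of a different order, because a large part of the fluctuation of SURE does not
move its minimizer.

The answer is expressed through the behaviour of the rule on pure noise. Testing
unbiased risk estimation at the zero solution is an idea of Cavalier and Golubev
\cite[Sections 1 and 2.4]{CG}. For spectral cut-off with polynomial decay, they
argued heuristically that the rule works only when the oracle risk exceeds a level
independent of the solution. We prove a sharp form of this principle for Tikhonov
regularization, with no assumption on the spectrum or the solution. To our
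knowledge, matching upper and lower bounds for this rule were not known before.

\paragraph{Formal Introduction}
Let $A\in\R^{m\times n}$ have rank $r\ge1$, let $\sigma>0$ be known, and observe
\[
y=Ax^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_m).
\]
The Tikhonov estimator is $\hat x_\alpha(y)=T_\alpha y$ with
$T_\alpha=(A^*A+\alpha I)^{-1}A^*$. We include the limits $T_0=A^+$ and
$T_\infty=0$, so that all minima over $\alpha\in[0,\infty]$ are attained. With
$\Pi=A^+A$, the loss and the mean squared estimation error are
\[
\Loss(\alpha)=\|\Pi(x^*-\hat x_\alpha(y))\|_2^2,\qquad
\msee(\alpha)=\E\Loss(\alpha).
\]
The unbiased estimate of the latter is
\[
\sure(\alpha,y)=\|A^+y-\hat x_\alpha(y)\|_2^2-\sigma^2\tr\bigl((AA^*)^+\bigr)
+2\sigma^2\tr\bigl((AA^*)^+AT_\alpha\bigr),
\]
and $\ha=\ha(y)$ denotes its smallest global minimizer. We study $L=\Loss(\ha)$ and
compare it with
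\[
R=\min_\alpha\msee(\alpha),\qquad
L_0=\|\hat x_{\ha(\xi)}(\xi)\|_2^2,\qquad \rho=\E L_0,
\]
where $\xi\sim\mathcal N(0,\sigma^2I_m)$. We call $R$ the \emph{oracle risk} and
$\rho$ the \emph{pure-noise risk}. The latter depends only on $A$ and $\sigma$.
Throughout, $c$ and $C$ are positive absolute constants whose values may change
between occurrences.

Section~\ref{sec:setup} passes to the singular system. The general results are
stated in Section~\ref{sec:theory} and evaluated for two types of ill-posedness in
Section~\ref{sec:decay}. Section~\ref{sec:concl} concludes.

\section{SURE for Quadratic Regularization}\label{sec:setup}

\subsection{Spectral Representations}

Let $\gamma_1\ge\dots\ge\gamma_r>0$ be the nonzero singular values of $A$, put
$\lambda_i=\gamma_i^2$ and $\cond(A)=\gamma_1/\gamma_r$. In the singular bases
the model reads $y_i=\gamma_ix_i+\varepsilon_i$, with independent
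$\varepsilon_i\sim\mathcal N(0,\sigma^2)$. Only the indices $1\le i\le r$ matter,
and sums run over these. Define
\[
w_i(\alpha)=\frac{\alpha}{\lambda_i+\alpha},\qquad
a_i(\alpha)=\frac{1-w_i^2}{\lambda_i}=\frac{\lambda_i+2\alpha}{(\lambda_i+\alpha)^2},
\qquad
b_i(\alpha)=\frac{(1-w_i)^2}{\lambda_i}=\frac{\lambda_i}{(\lambda_i+\alpha)^2},
\]
\[
B(\alpha)=\sum w_i^2x_i^2,\qquad v(\alpha)=\sum b_i,\qquad d(\alpha)=\|a(\alpha)\|_2 .
\]
As $\alpha$ grows, $w_i$ increases from $0$ to $1$, while $a_i$, $b_i$, $v$ and $d$
decrease strictly to $0$. Also $b_i\le a_i\le a_r$. In this notation
\begin{equation}\label{eq:spec}
\msee(\alpha)=B(\alpha)+\sigma^2v(\alpha),\qquad
\sure(\alpha,y)=\sum\frac{w_i^2}{\lambda_i}(y_i^2-\sigma^2)+\sigma^2v(\alpha).
\end{equation}

\subsection{A Well-Posed Example}

For $A=I_m$, minimizing \eqref{eq:spec} gives the James--Stein type estimator
$(1-m\sigma^2/\|y\|_2^2)_+\,y$. Hence $L_0=\sigma^2(\chi_m^2-m)_+^2/\chi_m^2$, and
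$\rho\to\sigma^2$ as $m\to\infty$. The pure-noise risk is thus the cost of a single
coordinate. We shall see that in ill-posed problems it can be far larger than
$\|x^*\|_2^2$, the loss of the estimator $\hat x=0$.

\section{Properties of the SURE Parameter Choice}\label{sec:theory}

The results of this section hold for every $A$, $x^*$ and $\sigma$. All proofs are
in Appendix~\ref{sec:proofs}.

\subsection{Accuracy of the Risk Estimate}

\begin{Theorem}\label{thm:dev}
Let $\Delta=\sup_\alpha|\sure(\alpha,y)-F(\alpha)|$, where $F$ is either $\msee$ or
$\Loss$, and let
\[
\tau^2=\sum\Bigl(\frac{2\sigma^4}{\gamma_i^4}+\frac{4\sigma^2x_i^2}{\gamma_i^2}\Bigr).
\]
Then $\tau^2\le\E\Delta^2\le25\tau^2$, and $\PP(\Delta\le\eta\tau)\le C\sqrt\eta$
for all $\eta>0$.
\end{Theorem}

So $\tau$ is the exact order of $\Delta$, in mean square and in probability. Let
$r=m=n$, $\gamma_1=1$ and $\sigma$ be fixed. If $\|x^*\|_2^2=O(m)$, then
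$\tau=O(\sqrt m\cond(A)^2)$, which gives \cite[Theorem~6]{Lucka}. If the $x_i$ are
bounded, then $\tau^2=O(\sum\gamma_i^{-4})$, which gives \cite[Theorem~5]{Lucka}.
The upper bound uses the method of \cite{Lucka} with the individual weights
retained. The next result requires a different argument.

\subsection{Risk of the Selected Reconstruction}

\begin{Theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] We always have $c(R+\rho)\le\E L\le C(R+\rho)$.
\item[(b)] If $R\le\rho$, then $L$ and $L_0$ can be defined on one probability
space so that
\[
\E|L-L_0|\le C\,(R/\rho)^{1/12}\rho .
\]
\item[(c)] If $\rho\le R$, then
\[
\E|L-R|+\E\bigl[L-\min_\alpha\Loss(\alpha)\bigr]\le\frac{CR}{\sqrt{\log(eR/\rho)}} .
\]
\end{enumerate}
\end{Theorem}

Along any sequence of problems, SURE therefore attains the order of the oracle risk
\emph{if and only if} $\rho=O(R)$. Moreover $\E L/(R+\rho)\to1$ whenever $R/\rho$
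tends to $0$ or to $\infty$. The lower bound in (a) holds for each individual
solution, so no source condition can remove the term $\rho$.

\begin{Remark}
Use (c) when $\log(eR/\rho)\ge C/\delta^2$ and (a) otherwise. This gives the oracle
inequality $\E L\le(1+\delta)R+e^{C/\delta^2}\rho$ for all $\delta\in(0,1]$. The
case $x^*=0$ shows that, for every $A$, a remainder independent of $x^*$ must be at
least $\rho$.
\end{Remark}

\subsection{Pure-Noise Risk}

One can simulate $\rho$ before any data are collected. It can also be bounded on
both sides in terms of the spectrum. Put
\[
I(\alpha)=\min\Bigl\{\frac{v(\alpha)^2}{d(\alpha)^2},\frac{v(\alpha)}{a_r(\alpha)}\Bigr\},
\qquad
\Psi(\kappa)=\sup_{0\le\alpha<\infty}v(\alpha)e^{-\kappa I(\alpha)} .
\]

\begin{Theorem}\label{thm:rho}
We have $c\sigma^2\Psi(C)\le\rho\le(\E L_0^2)^{1/2}\le C\sigma^2\Psi(c)$. In
particular, $0<\rho\le C\sigma^2(\sum\gamma_i^{-4})^{1/2}$.
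\end{Theorem}

\section{Influence of the Degree of Ill-Posedness}\label{sec:decay}

In this section $r=m=n\to\infty$. Both $x^*$ and $\sigma$ may depend on $m$ in any
way, and $Z$ is a standard normal variable.

\subsection{Polynomial Decay}

\begin{Theorem}\label{thm:poly}
Let $\gamma_i=i^{-\beta}$ with fixed $\beta>1/2$. Put
$\omega_m=\sigma^2m^{\beta+1/2}=\sigma^2\sqrt m\cond(A)$ and
\[
\nu=\frac1{2\beta},\qquad k_\beta=\frac{\pi\nu^2}{\sin(\pi\nu)},\qquad
Y=k_\beta\Bigl(\frac{2\sqrt2\,Z_+}{(1+\nu)k_\beta}\Bigr)^{2\beta+1}.
\]
Then $\rho/\omega_m\to\E Y$. Hence $\E L=O(R)$ if and only if $\omega_m=O(R)$. If
$R/\omega_m\to\infty$, then $\E|L/R-1|\to0$. If $R/\omega_m\to0$, then
$L/\omega_m\to Y$ in distribution and $\E L/\omega_m\to\E Y$.
\end{Theorem}

For fixed $\sigma$, the bounds of \cite{Lucka} are here of order $m^{2\beta+1/2}$,
which exceeds $\omega_m$ by the factor $\cond(A)$. Under their assumption
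$\|x^*\|_2^2=O(m)$ we have $R\le\|x^*\|_2^2=o(\omega_m)$, so the last case applies.
The limit $Y$ is zero with probability $1/2$ and positive otherwise. Thus, for
about half of the noise realizations, the loss exceeds that of $\hat x=0$ by a
factor of order at least $m^{\beta-1/2}$. This split resembles the separated modes
observed in \cite{Lucka} for a different spectrum.

\subsection{Exponential Decay}

\begin{Theorem}\label{thm:exp}
Let $\gamma_i=q^{i-1}$ with fixed $q\in(0,1)$, and put
$\omega_m=\sigma^2\cond(A)^2$. Then $\rho/\omega_m$ lies between two positive
constants depending only on $q$. If $R/\omega_m\to0$, then
\[
\lim_{\delta\downarrow0}\ \liminf_{m\to\infty}\ \PP(L\ge\delta\omega_m)=1 .
\]
\end{Theorem}

The risk of $A^{-1}y$ is also of order $\omega_m$. Whenever regularization could
improve on this order, SURE thus fails to do so, with probability tending to one.

\section{Conclusion}\label{sec:concl}

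Whether SURE selects a good Tikhonov parameter is decided by comparing the oracle
risk with one number, the risk of the procedure on pure noise. This proves the
failure observed in \cite{Lucka} for polynomial and exponential decay, gives its
size, and identifies the problems in which it does not occur. The results concern
Gaussian noise and the global minimizer of SURE. We have not optimized the
constants, and we do not claim that the rates in Theorem~\ref{thm:main}(b) and (c)
are the best possible.

\appendix
\section{Proofs}\label{sec:proofs}

Dividing $y$ and $x^*$ by $\sigma$ leaves $\ha$ unchanged, so we take $\sigma=1$.
Let $\xi_1,\dots,\xi_r$ be the spectral coordinates of $\xi$, let $z_i=\xi_i^2-1$,
and put
\[
\ell(\alpha)=\sum b_i\xi_i^2,\qquad N(\alpha)=\sum a_iz_i,\qquad
S(\alpha)=\sure(\alpha,\xi)-\sure(\infty,\xi)=v(\alpha)-N(\alpha).
\]
Write $\alpha_0=\ha(\xi)$, so that $L_0=\ell(\alpha_0)$, and let $V_0=v(\alpha_0)$
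and $V=v(\ha)$. For $t>0$ let $s_t=\min\{\alpha\ge0:v(\alpha)\le t\}$, so that
$v(s_t)=\min\{t,v(0)\}$. For $f\in\R^r$ let $M(f)=\max_k|\sum_{i\le k}f_iz_i|$. We
use Harris' inequality \cite{Harris}: two events that are increasing in the same
independent real variables are nonnegatively correlated.

\begin{proof}[Proof of Theorem \ref{thm:dev}]
Put $\zeta_i=(\varepsilon_i^2-1)/\lambda_i$ and $\zeta_i'=x_i\varepsilon_i/\gamma_i$.
These variables are centred and uncorrelated. From \eqref{eq:spec} and
$\Loss=\sum((1-w_i)\varepsilon_i/\gamma_i-w_ix_i)^2$ we get
\begin{equation}\label{eq:dev}
\sure-\msee=\sum w_i^2(\zeta_i+2\zeta_i'),\qquad
\sure-\Loss=2\sum w_i(\zeta_i+\zeta_i')-\sum\zeta_i .
\end{equation}
Since $0\le w_1\le\dots\le w_r\le1$, summation by parts bounds each weighted sum,
uniformly in $\alpha$, by the largest absolute value of the unweighted sums over
$i\ge k$. Doob's $L^2$ inequality then bounds $(\E\Delta^2)^{1/2}$ by $2\tau$ and
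$5\tau$, respectively. At $\alpha=\infty$ both differences equal
$p=\sum(\zeta_i+2\zeta_i')$, and $\E p^2=\tau^2$. This gives the lower bound. The
last claim is the Carbery--Wright inequality \cite{CW}, by which
$\PP(|p|\le\eta(\E p^2)^{1/2})\le C\sqrt\eta$ for every nonzero polynomial $p$ of
degree at most two in a standard Gaussian vector.
\end{proof}

\subsection{Auxiliary Estimates}

The first two lemmas are of a standard type for ordered smoothers, cf.\
\cite{Kneip,Golubev,Lucka}.

\begin{Lemma}\label{lem:abel}
For $0\le s\le s'\le\infty$, $p\in\{1,2\}$ and $e\in\R^r$,
\[
\sup_{s\le\alpha\le s'}\Bigl|\sum(w_i(s')^p-w_i(\alpha)^p)e_i\Bigr|
\le\max_k\Bigl|\sum_{i\le k}(w_i(s')^p-w_i(s)^p)e_i\Bigr| .
\]
In particular, $\sup_{s\le\alpha\le s'}|N(\alpha)-N(s')|\le M(a(s)-a(s'))$.
\end{Lemma}

\begin{proof}
Let $s<s'$. We have $(w_i^p)'=p\lambda_i\alpha^{p-1}(\lambda_i+\alpha)^{-p-1}$, so
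$(w_i^p)'/(w_j^p)'$ is nondecreasing in $\alpha$ for $i<j$. Hence the fractions
$\int_\alpha^{s'}(w_i^p)'\big/\int_s^{s'}(w_i^p)'\in[0,1]$ are nonincreasing in $i$.
Summation by parts gives the claim.
\end{proof}

\begin{Lemma}\label{lem:chi}
Let $f\ne0$, $t\ge0$ and $\phi=\min\{t^2/\|f\|_2^2,\ t/\|f\|_\infty\}$.
\begin{enumerate}
\item[(a)] $\PP(M(f)\ge t)\le2e^{-\phi/8}$. Hence
$\PP(M(f)\ge t\|f\|_2)\le2e^{-t/8}$ and $\E M(f)^4\le C\|f\|_2^4$.
\item[(b)] If all $f_i\ge0$, then $\PP(\sum f_iz_i\ge t)\ge ce^{-C\phi}$.
\item[(c)] If all $f_i\ge0$ and $\sum f_i\le1$, then
$\E\exp(\frac14\sum f_i\xi_i^2)\le\sqrt2$. If moreover $\sum f_i=1$, then
$\PP(\sum f_i\xi_i^2\le\eta)\le\sqrt{e\eta}$ for $\eta>0$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We have $\E e^{\theta z_i}\le e^{2\theta^2}$ for $|\theta|\le1/4$. Apply Doob's
inequality to $\exp(\pm\theta\sum_{i\le k}f_iz_i)$ with
$\theta=\frac14\min\{t/\|f\|_2^2,1/\|f\|_\infty\}$.

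(b) A nonzero linear combination $X$ of the $z_i$ is centred and satisfies
$\E X^4\le15(\E X^2)^2$. By H\"older's inequality,
$\E X_+=\frac12\E|X|\ge(\E X^2/60)^{1/2}$, so $\PP(X\ge0)\ge1/60$. Apply this to all
terms except one with the largest coefficient, and use $\PP(z_i\ge u)\ge ce^{-u}$
for that term. This gives the lower bound $c\exp(-t/\|f\|_\infty)$.

Next let $\tilde\PP$ be the law under which the $\xi_i$ are independent
$\mathcal N(0,1+\theta_i)$, with $\theta_i=tf_i/\|f\|_2^2$. The sum $\sum f_iz_i$
then has mean $t$, so $E=\{\sum f_iz_i\ge t\}$ satisfies $\tilde\PP(E)\ge1/60$. The
Kullback--Leibler divergence of $\tilde\PP$ from $\PP$ is
$\frac12\sum(\theta_i-\log(1+\theta_i))\le t^2/(4\|f\|_2^2)$. By data processing it
is at least $\tilde\PP(E)\log(1/\PP(E))-\log2$. Thus
$\PP(E)\ge c\exp(-15t^2/\|f\|_2^2)$.

(c) The first claim follows from Jensen's inequality. For the second, use
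$\E\exp(-\theta\sum f_i\xi_i^2)=\prod(1+2\theta f_i)^{-1/2}\le(1+2\theta)^{-1/2}$
and Markov's inequality with $\theta=1/(2\eta)$.
\end{proof}

\subsection{The Rule on Pure Noise}

\begin{Lemma}\label{lem:null}
\begin{enumerate}
\item[(a)] $0\le-\min S\le3L_0-2V_0$. In particular, $\E V_0\le\frac32\rho$.
\item[(b)] For $\alpha<\infty$ and $t\ge v(\alpha)$,
\[
\rho\ge ct\exp\bigl(-C\min\{t^2/d(\alpha)^2,\ t/a_r(\alpha)\}\bigr).
\]
\item[(c)] $d(\alpha)\le C\bigl(v(\alpha)+\sqrt{v(\alpha)\rho}\bigr)$ for all $\alpha$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) We have $S(\infty)=0$ and
$S'(\alpha)=2\sum(\alpha z_i-\lambda_i)(\lambda_i+\alpha)^{-3}$. Using
$1+w-2w^2=(1-w)(1+2w)$, we find
\[
-S(\alpha)-\alpha S'(\alpha)=\sum(1+2w_i)b_i\xi_i^2-2v(\alpha)\le3\ell(\alpha)-2v(\alpha).
\]
If $\alpha_0<\infty$, then $\alpha_0S'(\alpha_0)=0$. If $\alpha_0=\infty$, all
quantities in (a) vanish.

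(b) On $\{N(\alpha)\ge2t\}$, part (a) gives $3L_0\ge-S(\alpha)\ge t$. Apply
Lemma~\ref{lem:chi}(b).

(c) Let $\alpha<\infty$. If $d(\alpha)>v(\alpha)$, then (b) with $t=d(\alpha)$ gives
$d(\alpha)\le C\rho$. So $d\le v+C\rho$ everywhere. For $0<\eta\le1$,
\[
\frac{a_i(\alpha)}2\le\frac1{\lambda_i+\alpha}
=\frac\eta{\lambda_i+\eta\alpha}
+\frac{(1-\eta)\lambda_i}{(\lambda_i+\alpha)(\lambda_i+\eta\alpha)}
\le\eta a_i(\eta\alpha)+\frac{b_i(\alpha)}\eta .
\]
Since $v(\eta\alpha)\le v(\alpha)/\eta^2$, we obtain
$d(\alpha)/2\le\eta d(\eta\alpha)+v(\alpha)/\eta\le2v(\alpha)/\eta+C\eta\rho$. Take
$\eta=\min\{1,\sqrt{v(\alpha)/\rho}\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rho}]
The lower bound is Lemma~\ref{lem:null}(b) with $t=v(\alpha)$. For the upper bound,
let $t$ run through the numbers $2^{-j}v(0)$, $j\ge0$. The events
$\{t/2<V_0\le t\}$ cover $\{L_0>0\}$. On such an event $\alpha_0\ge s_t$, so
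$L_0\le\ell(s_t)$ and $M(a(s_t))\ge N(\alpha_0)\ge V_0>t/2$. By
Lemma~\ref{lem:chi}, the event has probability at most $2e^{-I(s_t)/32}$, and
$\E\ell(s_t)^4\le Ct^4$. With $\Psi=\Psi(1/192)$, the Cauchy--Schwarz inequality
gives
\[
\E L_0^2\le C\sum_tt^2e^{-I(s_t)/64}\le C\sum_tt^2\min\{1,(\Psi/t)^3\}\le C\Psi^2 .
\]
Finally, $I\ge\min\{(v/d)^2,v/d\}$ implies
$\Psi\le Cd(0)=C(\sum\gamma_i^{-4})^{1/2}$.
\end{proof}

\subsection{Comparison of the Data with Pure Noise}

We couple $y$ with $\xi$ so that $\ha(y)$ nearly minimizes the pure-noise criterion
$S$. We then show that a small increase of the variances, which hardly changes
probabilities, turns near-minimality into minimality.

If $R=0$, then $\Pi x^*=0$ and Theorem~\ref{thm:main} is trivial. So let $R>0$, let
$\ba$ minimize $\msee$, and put $K=R+d(\ba)$. By Lemma~\ref{lem:null}(c),
\begin{equation}\label{eq:K}
R\le K\le C\bigl(R+\sqrt{R\rho}\bigr).
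\end{equation}
Replacing $(A,x^*,\alpha)$ by $(\kappa A,x^*/\kappa,\kappa^2\alpha)$ divides $K$,
SURE and all losses by $\kappa^2$. \emph{In this subsection we may therefore assume
$K=1$.}

\begin{Lemma}\label{lem:couple}
There are a coupling of $y$ and $\xi$ and a random variable $G\ge0$ with
$\PP(G\ge t)\le Ce^{-ct}$ such that
\[
\ha\le\alpha_0,\qquad S(\ha)\le\min S+G,\qquad
\E\bigl(\sqrt L-\sqrt{\ell(\ha)}\bigr)^4\le C .
\]
\end{Lemma}

\begin{proof}
For $p\in(0,1)$ and $\mu\ge0$, let $g(\mu)$ be the $p$-quantile of $|\mu+Z|$. With
$\Phi$ the normal distribution function, $\Phi(g-\mu)-\Phi(-g-\mu)=p$.
Differentiation gives $g'=\tanh(\mu g)$, and hence
\[
g(0)\le g(\mu)\le\min\{g(0)e^{\mu^2/2},\ g(0)+\mu\}.
\]
The first upper bound for $\mu\le1$ and the second for $\mu>1$ yield
$g(\mu)^2-g(0)^2\le2\mu^2(1+g(0)^2)$. Couple $|y_i|$ and $|\xi_i|$ by their
quantiles, independently for each $i$. Then
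\[
0\le u_i:=y_i^2-\xi_i^2\le2\lambda_ix_i^2(1+\xi_i^2).
\]

By \eqref{eq:spec}, $\ha$ is the smallest minimizer of $S+h$, where
$h(\alpha)=\sum w_i^2u_i/\lambda_i$ is nonnegative and nondecreasing. For
$\alpha\ge\alpha_0$ we have $(S+h)(\alpha)\ge(S+h)(\alpha_0)$, so $\ha\le\alpha_0$.
Put
\[
G=h(\ba)+1+2M(a(\ba)).
\]
We have $h(\ba)\le2\sum w_i(\ba)^2x_i^2(1+\xi_i^2)$, $B(\ba)\le1$ and $d(\ba)\le1$,
so the tail bound follows from Lemma~\ref{lem:chi}(a) and (c). For $\alpha\ge\ba$,
Lemma~\ref{lem:abel} gives $S(\ba)-S(\alpha)\le v(\ba)+2M(a(\ba))$. Therefore
\[
S(\ha)+h(\ha)\le\min_{[0,\ba]}S+h(\ba)\le\min S+G .
\]
This proves the second claim and also shows $h(\ha)\le G$.

Finally let $J=\|\hat x_{\ha}(y)-\hat x_{\ba}(y)\|_2^2$ and
$J_0=\|\hat x_{\ha}(\xi)-\hat x_{\ba}(\xi)\|_2^2$, both with $\ha=\ha(y)$. Then
\[
0\le J-J_0=\sum(w_i(\ha)-w_i(\ba))^2u_i/\lambda_i\le\max\{h(\ha),h(\ba)\}\le G .
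\]
By the triangle inequality, $|\sqrt L-\sqrt J|\le\sqrt{\Loss(\ba)}$ and
$|\sqrt{J_0}-\sqrt{\ell(\ha)}|\le\sqrt{\ell(\ba)}$. Since $R\le1$, the variables
$\Loss(\ba)$ and $\ell(\ba)$ have bounded second moments, as does $G$. The third
claim follows.
\end{proof}

We use this coupling from now on, so $V\ge V_0$. The next lemma is the converse
estimate. Its main error term is relative, which is needed because $\rho$ may be
determined by rare events.

\begin{Lemma}\label{lem:tail}
There is an absolute integer $T_0\ge32$ such that for all $t\ge T_0$,
\[
\PP(V\ge t)\le(1+Ct^{-1/5})\,\PP(V_0>t-t^{4/5})+C\exp(-ct^{1/20}).
\]
\end{Lemma}

\begin{proof}
We may assume $t\le v(0)$. Put $\alpha_1=s_t$ and $\alpha_2=s_{t-t^{4/5}}$, so that
$\alpha_1<\alpha_2$ and $\{V\ge t\}=\{\ha\le\alpha_1\}$. Split $[0,\alpha_1]$ into
\[
\mathcal A=\{\alpha\le\alpha_1:\|a(\alpha)-a(\alpha_2)\|_2<t^{3/4}\}
\]
and its complement $\mathcal B$. By continuity and monotonicity, $\mathcal B$ is
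empty or an interval $[0,\alpha_3]$. An empty part needs no treatment.

\emph{Step 1: the set $\mathcal A$.} Let $f=a(\inf\mathcal A)-a(\alpha_2)$, so that
$\|f\|_2\le t^{3/4}$. If $\ha\in\mathcal A$, then $S(\ha)\le S(\alpha_2)+G$ and
Lemma~\ref{lem:abel} give
\[
t^{4/5}\le v(\ha)-v(\alpha_2)\le G+N(\ha)-N(\alpha_2)\le G+M(f).
\]
Hence $\PP(\ha\in\mathcal A)\le C\exp(-ct^{1/20})$.

\emph{Step 2: two increasing events.} If $\ha\in\mathcal B$ and $G<t^{1/10}$, then
\[
E=\Bigl\{\min_{[0,\alpha_3]}S<\min_{[\alpha_2,\infty]}S+t^{1/10}\Bigr\}
\]
occurs. For $\alpha\le\alpha'$ the difference $S(\alpha)-S(\alpha')$ is
nonincreasing in every $\xi_i^2$, so $E$ is increasing in these variables. Now let
$f=a(\alpha_3)-a(\alpha_2)$. Its entries are nonnegative and $\|f\|_2\ge t^{3/4}$.
The event
\[
E'=\Bigl\{\sum f_i^2\xi_i^2\ge t^{-2/5}\|f\|_2^2\Bigr\}
\]
is also increasing. By Harris' inequality and Lemma~\ref{lem:chi}(c),
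\begin{equation}\label{eq:harris}
\PP(E\cap E')\ge(1-\sqrt e\,t^{-1/5})\,\PP(E).
\end{equation}

\emph{Step 3: increasing the variances.} We use a small rescaling of the
coordinates, a device also employed in \cite{Chatterjee} to bound fluctuations from
below. Let $\theta_i=t^{-1/4}f_i/\|f\|_2$ and $\tilde\xi_i=(1+\theta_i)^{1/2}\xi_i$.
For $\alpha\le\alpha_3$ and $\alpha'\ge\alpha_2$, replacing $\xi$ by $\tilde\xi$
lowers $S(\alpha)-S(\alpha')$ by
\[
\sum\theta_i\xi_i^2(a_i(\alpha)-a_i(\alpha'))\ge\sum\theta_if_i\xi_i^2 .
\]
On $E'$ this is at least $t^{-1/4-2/5+3/4}=t^{1/10}$. Consequently
\begin{equation}\label{eq:incl}
E\cap E'\subset\{\ha(\tilde\xi)<\alpha_2\}.
\end{equation}

\emph{Step 4: the cost of the rescaling.} Let $D$ be the density of the law of
$\tilde\xi$ with respect to that of $\xi$. Since $\|\theta\|_2=t^{-1/4}$,
\[
\log D(\tilde\xi)=\tfrac12\sum\bigl(\theta_i\xi_i^2-\log(1+\theta_i)\bigr)
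\le\tfrac12\sum\theta_iz_i+\tfrac14t^{-1/2}.
\]
By Lemma~\ref{lem:chi}(a), this exceeds $t^{-1/5}$ with probability at most
$2\exp(-t^{1/20}/8)$. Thus
\[
\PP(\ha(\tilde\xi)<\alpha_2)\le\exp(t^{-1/5})\,\PP(\alpha_0<\alpha_2)+2\exp(-t^{1/20}/8).
\]
Here $\{\alpha_0<\alpha_2\}=\{V_0>t-t^{4/5}\}$. Together with \eqref{eq:harris} and
\eqref{eq:incl}, this bounds $\PP(E)$ as required. It remains to add
$\PP(\ha\in\mathcal A)$ and $\PP(G\ge t^{1/10})$.
\end{proof}

\begin{Lemma}\label{lem:loss}
For every integer $T\ge T_0$ there is a random variable $W_T\ge0$ with
\[
0\le\ell(\ha)-L_0\le\ell(s_T)+W_T,\qquad
\E W_T\le C\bigl(T^{-1}+\min\{\rho,\rho^{5/6}\}\bigr).
\]
\end{Lemma}

\begin{proof}
For integers $k\ge T$ let $\ell_k=\ell(s_{k+1})-\ell(s_k)$ and
$E_k=\{V\ge k,\ V_0<k+1\}$. The interval $[\ha,\alpha_0]$ can share more than a
point with $[s_{k+1},s_k]$ only on $E_k$. As $\ell$ is nonincreasing, the first
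claim holds with $W_T=\sum_{k\ge T}\ell_k\mathbf 1_{E_k}$.

Each $\ell_k$ is a combination of the $\xi_i^2$ with nonnegative coefficients of sum
at most one. Lemma~\ref{lem:chi}(c) gives $\E(\ell_k-8\log k)_+\le Ck^{-2}$, so
\[
\E W_T\le C/T+C\sum_{k\ge T}k^{1/30}\PP(E_k).
\]
Since $V\ge V_0$, we have $\PP(E_k)=\PP(V\ge k)-\PP(V_0\ge k+1)$. By
Lemma~\ref{lem:tail} and $k^{4/5}\le k/2$,
\[
\PP(E_k)\le\PP(k-k^{4/5}<V_0<k+1)+Ck^{-1/5}\PP(V_0>k/2)+C\exp(-ck^{1/20}).
\]
Both events on the right imply $V_0>1$ and $k<2V_0$, and the first occurs for at
most $CV_0^{4/5}$ values of $k$. As $\frac45+\frac1{30}=\frac56$, summation gives
$\E W_T\le C/T+C\,\E[V_0^{5/6};V_0>1]$. Now use $\E V_0\le\frac32\rho$ and Jensen's
inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Lemma~\ref{lem:loss} with $T=T_0$ gives $\E|\ell(\ha)-L_0|\le C(1+\rho^{5/6})$, and
so $\E\ell(\ha)\le C(1+\rho)$. Lemma~\ref{lem:couple} and the Cauchy--Schwarz
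inequality then give $\E|L-\ell(\ha)|\le C(1+\rho^{1/2})$. Hence
$\E|L-L_0|\le C(1+\rho^{5/6})$. Undoing the normalization and using \eqref{eq:K},
we get in all cases
\begin{equation}\label{eq:W1}
\E|L-L_0|\le C(K+K^{1/6}\rho^{5/6})\le C(R+R^{1/12}\rho^{11/12}).
\end{equation}
This proves (b) and the upper bound in (a). By Young's inequality it also gives
$\E L\ge\rho/2-CR$. For the lower bound in (a) it thus suffices to show
$\E\min_\alpha\Loss(\alpha)\ge cR$.

Choose $s\in(0,\infty)$ with $v(s)=B(s)$. Both are then at least $R/2$. Let
$e_i=-\varepsilon_i$ if $x_i\ge0$ and $e_i=\varepsilon_i$ otherwise. When $e_i>0$,
the $i$th term of $\Loss(\alpha)$ is at least $b_ie_i^2+w_i^2x_i^2$. Treating
$\alpha\le s$ and $\alpha\ge s$ separately, we get $\min\Loss\ge\min\{U_1,U_2\}$,
where
\[
U_1=\sum b_i(s)(e_i)_+^2,\qquad U_2=\sum w_i(s)^2x_i^2\mathbf 1_{\{e_i>0\}} .
\]
We have $\E U_j\ge R/4$ and, by Minkowski's inequality, $\E U_j^2\le6(\E U_j)^2$.
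The Paley--Zygmund inequality gives $\PP(U_j\ge R/8)\ge1/24$. Both events are
increasing in the $e_i$, so they occur together with probability at least $24^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
With $K=1$ and $\rho\le R$, \eqref{eq:K} gives $c\le R\le1$. Put
$\Lambda=\log(eR/\rho)$ and $T=\lceil\Lambda\rceil$. By (a) we may assume that
$\Lambda$ exceeds any given absolute constant. Since $\rho\le e^{1-\Lambda}$,
Lemma~\ref{lem:null}(b) implies
\begin{equation}\label{eq:small}
d(\alpha)\le Ct/\sqrt\Lambda,\qquad a_r(\alpha)\le Ct/\Lambda
\qquad\text{whenever }t\ge\max\{1,v(\alpha)\}.
\end{equation}

\emph{Step 1: fluctuations on an interval.} Define
\[
X(\alpha)=|\Loss(\alpha)-\msee(\alpha)|
+\bigl|(\sure-\msee)(\alpha)-(\sure-\msee)(\ba)\bigr| .
\]
With $Q_p=\sum(1-w_i^p)\zeta_i$ and $P_p=\sum w_i^p\zeta_i'$, \eqref{eq:dev} gives
\[
\Loss-\msee=2Q_1-Q_2-2(P_1-P_2),\qquad \sure-\msee=Q_2(0)-Q_2+2P_2 .
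\]
Let $s\le\ba\le s'$. By Lemmas~\ref{lem:abel} and \ref{lem:chi}(a),
$\sup_{\alpha\ge s}|Q_p|$ has $L^4$ norm at most $Cd(s)$. For the Gaussian terms we
use, as in \cite[Lemma~5]{Golubev}, the bound
$w_i(s')-w_i(s)\le w_i(s')(1-w_i(s))$. It gives
\[
\sum(w_i(s')^p-w_i(s)^p)^2x_i^2/\lambda_i\le4B(s')a_r(s).
\]
By Lemma~\ref{lem:abel} and Doob's inequality, $\sup_{[s,s']}|P_p-P_p(\ba)|$ has
$L^4$ norm at most $C\sqrt{B(s')a_r(s)}$. So does $P_1(\ba)-P_2(\ba)$, which is
Gaussian with variance $\sum w_i(\ba)^2b_i(\ba)x_i^2$. Altogether,
\begin{equation}\label{eq:X}
\E\sup_{[s,s']}X^4\le C\bigl(d(s)^2+B(s')a_r(s)\bigr)^2 .
\end{equation}

\emph{Step 2: the range $\alpha\ge s_T$.} Let $\mathcal E=\msee-R$ and
$\Omega=\sup_{\alpha\ge s_T}(X-\mathcal E/2)_+$. For $j\ge1$, the compact set
$\mathcal A_j=\{\alpha\ge s_T:\msee(\alpha)\le2^j\}$ contains $\ba$. Its smallest and
largest points $s,s'$ satisfy $v(s)\le\min\{2^j,T\}$ and $B(s')\le2^j$. By
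\eqref{eq:small} and \eqref{eq:X}, $X_j=\sup_{\mathcal A_j}X$ satisfies
\[
\E X_j^4\le C\,4^j\min\{2^j,T\}^2/\Lambda^2 .
\]
For $j\ge2$ we have $\mathcal E/2\ge2^{j-3}$ on
$\mathcal A_j\setminus\mathcal A_{j-1}$. Since $(x-u)_+\le x^4/u^3$ for $u>0$,
\[
\E\Omega\le\E X_1+\sum_{j\ge2}8^{3-j}\E X_j^4
\le C/\sqrt\Lambda+CT/\Lambda^2\le C/\sqrt\Lambda .
\]
On $\{V\le T\}$, the inequality $\sure(\ha,y)\le\sure(\ba,y)$ gives
$\mathcal E(\ha)\le X(\ha)\le\Omega+\mathcal E(\ha)/2$. Hence
$|L-R|\le X(\ha)+\mathcal E(\ha)\le4\Omega$ on this event.

\emph{Step 3: the event $\{V>T\}$.} By Lemma~\ref{lem:tail} and
$\E V_0\le\frac32\rho$, its probability is at most $C\exp(-c\Lambda^{1/20})$. By
Lemma~\ref{lem:loss},
\[
|L-R|\le2L_0+2W_T+\Bigl[1+2\ell(s_T)+2\bigl(\sqrt L-\sqrt{\ell(\ha)}\bigr)^2\Bigr].
\]
The bracket has $L^2$ norm at most $CT$ by Lemma~\ref{lem:couple}. Therefore
$\E[|L-R|;V>T]\le C/\Lambda$, and with Step~2 we get $\E|L-R|\le C/\sqrt\Lambda$.

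\emph{Step 4: the smallest loss.} For $\alpha\ge s_T$ we have
$\Loss\ge R+\mathcal E-X\ge R-\Omega$. If $s_T>0$ and $\alpha<s_T$, then
$B(\alpha)\le B(\ba)\le1$, so
\[
\sqrt{\Loss(\alpha)}\ge\Bigl(\sum b_i(s_T)\varepsilon_i^2\Bigr)^{1/2}-1 .
\]
This sum has mean $T$ and variance at most $2d(s_T)^2\le CT^2/\Lambda$. Outside an
event of probability $C/\Lambda$ it is at least $4$, and then $\Loss(\alpha)\ge R$
for all $\alpha<s_T$. Hence $\E(R-\min\Loss)_+\le C/\sqrt\Lambda$. Since $R\ge c$,
this proves (c).
\end{proof}

\subsection{The Two Decay Regimes}

Here $\sigma=1$, $K$ is no longer normalized, and implied constants may depend on
$\beta$ or $q$. We use the identities
\begin{equation}\label{eq:aN}
\alpha v(\alpha)=\sum w_i(1-w_i),\qquad \alpha N(\alpha)=\sum(w_i+w_i^2)z_i .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
For $\alpha\le1$ let $k=\min\{\alpha^{-\nu},m\}$. Splitting the sum at $i=k$ shows
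$v(\alpha)\asymp k^{2\beta+1}$. Also $a_r(\alpha)\le2k^{2\beta}$ and
$d(\alpha)\le2\sqrt m\,k^{2\beta}$, so $I(\alpha)\gtrsim k^2/m$. For $\alpha>1$ we
have $v(\alpha)=O(1)$. Thus $\Psi(c)=O(\omega_m)$. By Theorem~\ref{thm:rho},
$L_0/\omega_m$ is bounded in $L^2$ and hence uniformly integrable. In view of
Theorem~\ref{thm:main}, it remains to show that $L_0/\omega_m\to Y$ in distribution.

Write $\alpha=m^{-\beta}/t$ with $t\ge0$. For fixed $t>0$, a Riemann sum with mesh
$\alpha^\nu$ for a unimodal integrable function gives
\[
\frac{v(\alpha)}{\omega_m}\longrightarrow
t^{1+\nu}\int_0^\infty\frac{u^{2\beta}\,du}{(1+u^{2\beta})^2}=k_\beta t^{1+\nu}.
\]
The variance of $\ell(\alpha)$ is $2\sum b_i^2\le v(\alpha)/(2\alpha)=o(\omega_m^2)$,
so $\ell(\alpha)/\omega_m$ has the same limit in probability. By monotonicity, both
limits are uniform on each interval $0\le t\le t_1$. By \eqref{eq:aN},
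\[
\frac{N(\alpha)}{\omega_m}
=\frac t{\sqrt m}\Bigl(2\sum z_i-\sum(1-w_i)z_i-\sum(1-w_i^2)z_i\Bigr).
\]
At $t=t_1$ we have $\sum(1-w_i)^2=O(\sqrt m)$. By Lemmas~\ref{lem:abel} and
\ref{lem:chi}(a), the last two sums are therefore $O_{\PP}(m^{1/4})$, uniformly in
$t\le t_1$. The central limit theorem now shows that
\[
S(m^{-\beta}/t)/\omega_m\longrightarrow k_\beta t^{1+\nu}-2\sqrt2\,Zt
\]
in distribution in $C[0,t_1]$, for every $t_1$. The limit has the unique minimizer
$t_*=\bigl(2\sqrt2Z_+/((1+\nu)k_\beta)\bigr)^{1/\nu}$ on $[0,\infty)$. The
minimizers $m^{-\beta}/\alpha_0$ are tight, because
$V_0\le\frac32L_0=O_{\PP}(\omega_m)$. Local uniform convergence, tightness and
uniqueness imply that they converge to $t_*$ in distribution
\cite[Theorem~3.2.2]{vdVW}. Hence $L_0/\omega_m\to k_\beta t_*^{1+\nu}=Y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
Here $v(0)\asymp d(0)\asymp1/\lambda_m=\omega_m$, so $I(0)=O(1)$, and
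Theorem~\ref{thm:rho} gives $\rho\asymp\omega_m$. By Theorem~\ref{thm:main}(b), it
suffices to prove the second claim for $L_0$.

Let $1\le k\le k_0<m$ and $\alpha=\lambda_{m-k}$. Then
$|w_i-\mathbf 1_{\{i>m-k\}}|\le q^{2|i-m+k|}$, and \eqref{eq:aN} gives
\[
-\alpha S(\alpha)=2\sum_{i>m-k}z_i+\sum f_i^{(k)}z_i+O(1),
\]
with deterministic vectors satisfying $\|f^{(k)}\|_2=O(1)$. Let $k_0\to\infty$; the
following estimates are uniform in $m>k_0$. By Lemma~\ref{lem:chi}(a) and a union
bound, $\max_{k\le k_0}|\sum f_i^{(k)}z_i|=O_{\PP}(\log k_0)$. By Donsker's theorem,
$k_0^{-1/2}\max_{k\le k_0}\sum_{i>m-k}z_i$ converges in distribution to
$\sqrt2|Z|$. So, with probability tending to one, $-\alpha S(\alpha)\ge1$ for some
$k\le k_0$. On that event Lemma~\ref{lem:null}(a) gives
$3L_0\ge1/\lambda_{m-k}\ge q^{2k_0}\omega_m$.
\end{proof}

\end{document}
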